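# Transient error in a Lévy queue via two moment identities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stable single-server queue with spectrally positive Lévy input, Mathijsen and Zwart expressed the mean workload over a period of length $T$ as its stationary value, plus an explicit term of order $1/T$, plus a remainder $O(1/T^2)$. We give a short proof that uses only Itô's formula for two polynomials and the monotonicity of the workload in its initial state. As in their error estimate, the input, the initial workload and the stationary workload are assumed to have finite third moments. The last of these assumptions is missing from the theorem as stated in their preprint, and it cannot simply be dropped. We show that under the other two the remainder is $o(1/T)$, and that it is $O(1/T^2)$ if and only if the stationary workload has tail $O(x^{-3})$.

**Keywords:** Single-server queue, transient analysis, Lévy processes, Poisson's equation.

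## 1 Introduction

The speed of a server is often chosen on the basis of steady-state congestion, although costs are incurred over a finite period that starts out of equilibrium. To judge this practice, one needs to know the size of
$$
\Omega_T=\frac1T\int_0^T\big(\mathbb E[Q(t)]-\mathbb E[Q(\infty)]\big)\,dt, \tag{1.1}
$$
where $Q(t)$ is the workload at time $t$. For spectrally positive Lévy input of rate $\lambda$ and server speed $\mu>\lambda$, the main theorem of Mathijsen and Zwart [7, Theorem 1] states that, under third-moment conditions,
$$
\Omega_T=\frac{\mathbb E[Q(0)^2]-\mathbb E[Q(\infty)^2]}{2T(\mu-\lambda)}+O(1/T^2), \tag{1.2}
$$
with an explicit expression for $\mathbb E[Q(\infty)^2]$.

The proof in [7] rests on fluctuation theory. It splits the difference between two coupled queues at their emptying times, applies the strong Markov property, and rewrites the enclosed area as an integral of first passage times. Two moments of these times are found by differentiating the inverse Laplace exponent. A separate tail estimate controls the finite horizon, and the stationary moments are extracted from the Pollaczek–Khinchine transform. Kella and Mandjes [4] later determined the law of such areas, also through first passage times.

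We use no passage times or transforms. Itô's formula for $x^2$ shows that (1.2) holds *without remainder* if $Q(\infty)$ on its right-hand side is replaced by $Q(T)$. The same identity shows that the effect of the initial state on $\mathbb E[Q(t)^2]$ is nonincreasing in $t$. Itô's formula for a cubic shows that this effect is integrable. A nonincreasing integrable function is $O(1/T)$, and (1.2) follows. The two identities also give the stationary moments.

The ingredients have well-known precedents. The closest is the work of Abate and Whitt [2] on the $M/G/1$ workload; see [1] for Brownian motion. They derive differential equations for the moments, and they decompose the first two moment functions into monotone parts by comparison with the empty system. For that model, Lemmas 1 and 2 below are essentially theirs. Stochastic integration was applied to reflected Lévy processes by Kella and Whitt [5]. Our two polynomials solve Poisson's equation, a standard tool for initialization bias; see Glynn [3] for $M/G/1$ waiting times, and Wang and Glynn [9] for the initial transient of reflected Brownian motion. Our contribution is to combine these ideas into a direct proof of (1.2), remainder included, and to find the exact condition for its validity.

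This condition needs comment. Theorem 1 of the April 2016 preprint of [7] assumes third moments only for the input and for $Q(0)$. The estimate on which it relies [7, Proposition 1] also requires $\mathbb E[Q(\infty)^3]<\infty$. **Without an additional hypothesis the printed statement is false**, and the Pareto queue of [7, Section 5] is a counterexample. Our Theorem 1 proves (1.2) under the hypotheses that the original proof uses. Our Theorem 2 shows that, under the printed hypotheses, (1.2) holds exactly when $\mathbb P(Q(\infty)>x)=O(x^{-3})$. We therefore prove the printed statement in every case in which it is true. All statement numbers and remarks about the hypotheses of [7] refer to the preprint.

Section 2 sets up the model. Section 3 derives the expansion, and Section 4 treats heavy tails. Section 5 concludes. The lemmas are proved in the appendices. The proof of Theorem 1 consists of Section 3 and Appendix A, and does not depend on Section 4.

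## 2 Model description

### 2.1 Input and workload

Let $U$ be a Lévy process without negative jumps, with Gaussian coefficient $\sigma^2$, Lévy measure $\nu$ and $\mathbb E[U(1)]=1$. Write $u_k=\mathbb E[(U(1)-1)^k]$. The net input is $X(t)=U(\lambda t)-\mu t$, where $\lambda>0$. We assume throughout that
$$
\delta:=\mu-\lambda>0,\qquad u_2,u_3<\infty .
$$
The cumulants of $X(1)$ are denoted by $c_j$, so that $c_1=-\delta$, $c_2=\lambda u_2$ and $c_3=\lambda u_3$.

The workload started from $x\ge0$ is
$$
Q^x(t)=\max\Big\{x+X(t),\ \sup_{s\le t}[X(t)-X(s)]\Big\}=x+X(t)+L^x(t), \tag{2.1}
$$
where $L^x(t)=(-x-\inf_{s\le t}X(s))^+$. The process $L^x$ is nondecreasing and increases only when $Q^x=0$. It is continuous because $X$ has no negative jumps. As in [7], all initial states share the same input. With $S_T=\sup_{t\le T}|X(t)|$, formula (2.1) gives
$$
Q^x(t)\ge Q^0(t)\ge0,\qquad |Q^x(t)-x|\le 2S_T\qquad(0\le t\le T). \tag{2.2}
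$$

Let $Z$ be independent of $X$ and distributed as $\sup_{t\ge0}X(t)$, which is finite since $X(t)\to-\infty$. We recall why $Z$ is the stationary workload $Q(\infty)$. Reversing time in (2.1) shows that $Q^x(t)$ has the law of $\max\{x+X(t),\sup_{s\le t}X(s)\}$, which converges to that of $Z$. Splitting the all-time supremum at $t$ gives the first relation below, and monotone convergence gives the second:
$$
Q^Z(t)\overset d=Z,\qquad \mathbb E[Q^0(t)^k]\uparrow\mathbb E[Z^k]\quad\text{as }t\to\infty\quad(k\ge1). \tag{2.3}
$$

### 2.2 The correction term

Let $Q(0)\ge0$ be independent of $X$, and put $Q(t)=Q^{Q(0)}(t)$. Define
$$
m_1=\frac{\lambda u_2}{2\delta},\qquad 
m_2=\frac{\lambda^2u_2^2}{2\delta^2}+\frac{\lambda u_3}{3\delta},\qquad 
F(x)=\frac{x^3+3m_1x^2}{3\delta}.
$$
For now $m_1$ and $m_2$ are just constants; the proof will identify them as the first two moments of $Z$. The remainder $\Delta_T$ is defined by
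$$
\Omega_T=\frac1{2T(\mu-\lambda)}\left(\mathbb E[Q(0)^2]-\frac{\lambda^2u_2^2}{2(\mu-\lambda)^2}-\frac{\lambda u_3}{3(\mu-\lambda)}\right)+\Delta_T. \tag{2.4}
$$

## 3 Analysis of the correction term

We first state the theorem of Mathijsen and Zwart, with explicit bounds on the remainder.

**Theorem 1.** *Let $\mu>\lambda$ and $u_2,u_3<\infty$. If $\mathbb E[Q(0)^3]$ and $\mathbb E[Z^3]$ are finite, then (2.4) holds with $\Delta_T=O(1/T^2)$. More precisely, for every $T>0$,*
$$
-\frac{\mathbb E[F(Q(0))]}{2\delta T^2}\le\Delta_T\le\frac{\mathbb E[F(Z)]}{2\delta T^2}. \tag{3.1}
$$

### 3.1 Two moment identities

For a polynomial $f$ of degree $k$, put $\mathcal Af=\sum_{j=1}^k c_jf^{(j)}/j!$. The following lemma is Itô's formula in expectation.

**Lemma 1.** *Let $f$ be a polynomial of degree $k\ge2$ with $f'(0)=0$, and let $\mathbb E|X(1)|^k<\infty$. Then, for $x,T\ge0$,*
$$
\mathbb E[f(Q^x(T))]-f(x)=\int_0^T\mathbb E[\mathcal Af(Q^x(t))]\,dt ,
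$$
*and both sides are finite.*

Since $c_2=2\delta m_1$ and $m_2=2m_1^2+c_3/(3\delta)$, we have
$$
\mathcal Ax^2=2\delta(m_1-x),\qquad 
\mathcal Ax^3=-3\delta x^2+6\delta m_1x+c_3,\qquad 
\mathcal AF(x)=m_2-x^2 .
$$
Lemma 1 for $x^2$ and for $F$ therefore reads
$$
2\delta\int_0^T\big(\mathbb E[Q^x(t)]-m_1\big)\,dt=x^2-\mathbb E[Q^x(T)^2], \tag{3.2}
$$
$$
\int_0^T\big(\mathbb E[Q^x(t)^2]-m_2\big)\,dt=F(x)-\mathbb E[F(Q^x(T))]. \tag{3.3}
$$

### 3.2 Comparison with the empty system

The effect of the initial state on the second moment is
$$
D_t(x):=\mathbb E[Q^x(t)^2]-\mathbb E[Q^0(t)^2].
$$
Subtracting the case $x=0$ from each of the two identities gives the only estimate we need.

**Lemma 2.** *For $x\ge0$, the function $t\mapsto D_t(x)$ is nonnegative and nonincreasing, and $\int_0^\infty D_t(x)\,dt\le F(x)$. In particular,*
$$
0\le D_T(x)\le F(x)/T\qquad(T>0). \tag{3.4}
$$

### 3.3 Random initial states

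*Proof of Theorem 1.* Average (3.2) and (3.3) over $x$ with the law of $Z$. All terms are finite, and the right-hand sides vanish by (2.3). Hence
$$
\mathbb E[Z]=m_1,\qquad \mathbb E[Z^2]=m_2. \tag{3.5}
$$
Averaging (3.2) with the law of $Q(0)$ now gives $2\delta T\,\Omega_T=\mathbb E[Q(0)^2]-\mathbb E[Q(T)^2]$. Compare this with (2.4) and use $m_2=\mathbb E[Q^Z(T)^2]$ to obtain
$$
2\delta T\,\Delta_T=m_2-\mathbb E[Q(T)^2]=\mathbb E[D_T(Z)]-\mathbb E[D_T(Q(0))]. \tag{3.6}
$$
Applying (3.4) to the last two terms yields (3.1). ∎

## 4 Heavy-tailed input

We now remove the assumption on $Z$, which leaves exactly the hypotheses printed in [7, Theorem 1].

**Theorem 2.** *Let $\mu>\lambda$, $u_2,u_3<\infty$ and $\mathbb E[Q(0)^3]<\infty$. Then $\Delta_T=o(1/T)$. Moreover, $\Delta_T=O(1/T^2)$ if and only if $\mathbb P(Z>y)=O(y^{-3})$ as $y\to\infty$. This condition holds whenever $u_4<\infty$.*

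### 4.1 Order of the remainder

The stationary moments remain valid in this generality.

**Lemma 3.** *The formulas (3.5) hold without any assumption on $\mathbb E[Z^3]$. If $u_4<\infty$, then $\mathbb E[Z^3]<\infty$.*

Both facts are classical, and the second goes back, for random walks, to Kiefer and Wolfowitz [6]. We derive them from Lemma 1. Next we sharpen (3.4) by comparing $D_t(x)$ with its fluid approximation
$$
\phi_t(x):=\big((x-m_1-\delta t)^+\big)^2 .
$$

**Lemma 4.** *For $x\ge0$ and $T>0$,*
$$
\phi_T(x)\le D_T(x)\le\phi_{T/2}(x)+\frac{4m_1x^2}{\delta T}.
$$

*Proof of Theorem 2.* By Lemma 3, the derivation of (3.6) still applies. By Lemma 2, $D_T(x)$ decreases from $x^2$ to $0$. Dominated convergence in (3.6) thus gives $\Delta_T=o(1/T)$.

By (3.4), $\mathbb E[D_T(Q(0))]=O(1/T)$. So $\Delta_T=O(1/T^2)$ if and only if $\mathbb E[D_T(Z)]=O(1/T)$. Since $\mathbb E[Z^2]<\infty$, Lemma 4 shows that this is equivalent to $\mathbb E[((Z-y)^+)^2]=O(1/y)$. That in turn is equivalent to $\mathbb P(Z>y)=O(y^{-3})$, because
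$$
y^2\,\mathbb P(Z>2y)\le\mathbb E\big[((Z-y)^+)^2\big]=2\int_y^\infty(z-y)\,\mathbb P(Z>z)\,dz .
$$
The last assertion follows from Lemma 3 and Markov's inequality. ∎

### 4.2 The $M/\mathrm{Pareto}/1$ queue

Let jobs arrive at Poisson rate $\lambda$, with Pareto sizes $B$ of mean $1$ and shape $\gamma\in(3,4)$, and let $Q(0)=0$. The hypotheses of Theorem 2 hold.

In the stationary queue, a job larger than $2y$ that arrives during $[0,y/\mu]$ leaves a workload above $y$ at time $y/\mu$. Hence, for some $c>0$ and all large $y$,
$$
\mathbb P(Z>y)\ge1-\exp\big(-\lambda y\,\mathbb P(B>2y)/\mu\big)\ge c\,y^{1-\gamma}.
$$
By (3.6) and Lemma 4, for some $c'>0$ and all large $T$,
$$
\Delta_T\ge\frac{\mathbb E[\phi_T(Z)]}{2\delta T}\ge\frac{T}{2\delta}\,\mathbb P\big(Z>m_1+(\delta+1)T\big)\ge c'\,T^{2-\gamma}.
$$
For the value $\gamma=16/5$ used in [7, Section 5], the remainder is at least $c'T^{-6/5}$, so it is not $O(1/T^2)$. The $1/T$ term in (2.4) is nevertheless correct for this queue, by Theorem 2.

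## 5 Conclusion & further research

When the input, the initial workload and the stationary workload have finite third moments, the expansion of [7] follows from the identities (3.2) and (3.3) and the ordering $Q^x\ge Q^0$. Without the third of these assumptions, the same tools show that the leading correction survives and decide when the remainder is $O(1/T^2)$.

Our argument needs the absence of negative jumps to make $L^x$ continuous, which removes the boundary term from Itô's formula. For two-sided input, the undershoots below zero would enter both identities. It would be interesting to know whether they can be handled with equally little effort.

## A Proofs of Section 3

### A.1 Proof of Lemma 1

We use power-jump processes, as in [8]. Let $X_1=X$, let $X_2=[X]$ be the quadratic variation, and let $X_j(t)=\sum_{s\le t}(X(s)-X(s-))^j$ for $3\le j\le k$. The cumulants satisfy $c_2=\lambda(\sigma^2+\int y^2\,\nu(dy))$ and $c_j=\lambda\int y^j\,\nu(dy)$ for $j\ge3$. Thus $X_j$ is a Lévy process with mean $c_jt$, and $X_j(t)-c_jt$ is a martingale in the filtration of $X$.

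Since $L^x$ is continuous and nondecreasing, $Q^x$ has the same jumps and quadratic variation as $X$. Apply Itô's formula, and expand each jump of $f(Q^x)$ by Taylor's formula, which is exact for a polynomial:
$$
f(Q^x(t))-f(x)=\int_0^tf'(Q^x(s))\,dL^x(s)+\sum_{j=1}^k\frac1{j!}\int_0^tf^{(j)}(Q^x(s-))\,dX_j(s).
$$
The first integral equals $f'(0)L^x(t)=0$. Consequently
$$
N(t):=f(Q^x(t))-f(x)-\int_0^t\mathcal Af(Q^x(s))\,ds
$$
is a local martingale. By (2.2), each term of $N$ is bounded on $[0,T]$ by a constant times $(1+S_T)^k$. This bound is integrable, by Doob's $L^k$ inequality for the martingale $X(t)+\delta t$. Hence $N$ is a martingale on $[0,T]$, and $\mathbb E[N(T)]=0$. ∎

### A.2 Proof of Lemma 2

Subtract from (3.2) and (3.3) the same identities at $x=0$:
$$
D_T(x)=x^2-2\delta\int_0^T\mathbb E[Q^x(t)-Q^0(t)]\,dt,
$$
$$
\int_0^TD_t(x)\,dt=F(x)-\mathbb E\big[F(Q^x(T))-F(Q^0(T))\big].
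$$
Since $Q^x\ge Q^0\ge0$, we have $D_t(x)\ge0$, and the first line shows that it is nonincreasing. Since $F$ is increasing on $[0,\infty)$, the second line gives $T\,D_T(x)\le\int_0^TD_t(x)\,dt\le F(x)$ for all $T$. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 3

At $x=0$, identity (3.3) gives $T^{-1}\int_0^T\mathbb E[Q^0(t)^2]\,dt\le m_2$. Letting $T\to\infty$ and using (2.3), we get $\mathbb E[Z^2]\le m_2$.

Let $f$ be $x^2$ or $F$, and put $W=f(Q^Z(T))-f(Z)$. By (2.2) and the mean value theorem, $|W|$ is at most a constant times $S_T(1+Z+S_T)^2$. This is integrable, because $S_T$ has a finite third moment and is independent of $Z$.

We now use a standard truncation. The variables
$$
\min\{f(Q^Z(T)),n\}-\min\{f(Z),n\}
$$
have mean zero by (2.3), are dominated by $|W|$, and converge to $W$. So $\mathbb E[W]=0$. The right-hand sides of (3.2) and (3.3) therefore still average to zero under the law of $Z$, and (3.5) follows.

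If $u_4<\infty$, apply Lemma 1 to $f(x)=x^4$ with initial state $0$. Using $c_2,c_3\ge0$, (2.3) and (3.5), we find
$$
0\le\mathbb E[Q^0(T)^4]\le-4\delta\int_0^T\mathbb E[Q^0(t)^3]\,dt+T\,(6c_2m_2+4c_3m_1+c_4).
$$
Divide by $T$ and let $T\to\infty$. By (2.3), $\mathbb E[Z^3]<\infty$. ∎

### B.2 Proof of Lemma 4

Let $Y=Q^x(t)-Q^0(t)\ge0$. We have $\mathbb E[Q^x(t)]\ge x-\delta t$ by (2.1), and $\mathbb E[Q^0(t)]\le m_1$ by (2.3) and Lemma 3. Thus $\mathbb E[Y]\ge(x-m_1-\delta t)^+$, and
$$
D_t(x)=\mathbb E[Y^2+2YQ^0(t)]\ge(\mathbb E[Y])^2\ge\phi_t(x).
$$

For the upper bound, convexity of $y\mapsto(y^+)^3$ gives
$$
\int_0^\infty\phi_t(x)\,dt=\frac{((x-m_1)^+)^3}{3\delta}\ge\frac{x^3-3m_1x^2}{3\delta}.
$$
Together with Lemma 2, this yields
$$
\int_0^\infty\big(D_t(x)-\phi_t(x)\big)\,dt\le\frac{2m_1x^2}{\delta}.
$$
The integrand is nonnegative. On $[T/2,T]$ it is at least $D_T(x)-\phi_{T/2}(x)$, since both $D_t(x)$ and $\phi_t(x)$ are nonincreasing in $t$. Hence $\frac T2\big(D_T(x)-\phi_{T/2}(x)\big)\le2m_1x^2/\delta$, as required. ∎
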